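\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,cite}
\newtheorem{define}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cost}{\operatorname{cost}}

\begin{document}

\title{Packet-Level Linear Coding with a Tiny Receiver Buffer: A Throughput Transition Near $\log\log W$ Packets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study in-order data transfer over a link that loses packets independently with fixed probability $p$, has a round trip of $W$ packets, and ends at a receiver that can store only $M$ packets. We ask how much throughput is attainable, as $W\to\infty$, when the sender and receiver may form arbitrary linear combinations of whole packets. ARQ, and FEC whose blocks fit in the buffer, attain $O(M/\log W)$. We give an XOR-based protocol that attains $(2^M-o(1))/\log_{1/p}W$ for every fixed $M\ge1$. Our main result limits all such gains: no packet-level linear protocol, over any field, exceeds $\exp(O(\sqrt{M\log\log W\log\log\log W}))/\log W$. The best throughput in this class is therefore $(\log W)^{-1+o(1)}$ when $M=o(\log\log W/\log\log\log W)$. We also show that it rises to $(\log W)^{-1/2+o(1)}$ when $M/\log\log W\to\infty$ and $M=(\log W)^{o(1)}$.
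\end{abstract}

\section{Introduction}

A reliable transport protocol hands data to the application in order, so anything that arrives early must be stored or dropped. Ghaderi and Towsley~\cite{gt} asked how much storage this takes when the window $W$ is large. At full throughput, they reported a mean receiver buffer of $\Theta(W\log W)$ packets for selective repeat ARQ (SR-ARQ) and $\Theta(W)$ packets for its coded counterpart (SR-FEC) with large blocks. They closed by asking what happens when the buffer is limited.

We take up this question for very small buffers, and we allow any protocol built from the operations that SR-ARQ and SR-FEC use. The sender transmits linear combinations of whole packets. The receiver keeps at most $M$ such combinations and may recombine them as it likes. This class of \emph{linear protocols} contains fountain codes, Reed--Solomon codes applied across packets, sliding window codes and random linear network coding.

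With a small buffer, a receiver that is missing one packet soon has to discard what follows it, and the sender does not find out for $W$ slots. The usual remedy is to repeat data until such a stall is unlikely during a round trip. This gives a throughput of order $1/\log W$ for ARQ, and at most of order $M/\log W$ for FEC whose blocks fit in the buffer.

However, the code need not fit in the buffer. A receiver that wants only the next packet can extract it from a long codeword by keeping a few running sums. The same transmissions then serve the receiver wherever in the stream it happens to be. We determine the exponent of $\log W$ that this freedom can achieve, on both sides of a transition near $M=\log\log W$.

Let $\rho^*(M,W)$ be the best throughput of a linear protocol, in packets per slot, under independent losses of fixed probability $p$. For $M\ge1$ and $W\to\infty$, our contributions are the following.
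\begin{itemize}
\item We construct an XOR-based protocol that gives $\rho^*\ge(2^M-o(1))/\log_{1/p}W$ for fixed $M$. For FEC whose blocks fit in the buffer, the numerator is at most $M+1+o(1)$. With $O_\epsilon(\log\log W)$ packets of buffer, our protocol attains $(\log W)^{-1/2-\epsilon}$.

\item We prove, for every field and even if the receiver can reread all delivered packets for free, that
\[
\rho^*(M,W)\le\frac{\exp\big(O(\sqrt{M\,\ln\ln W\,\ln\ln\ln W})\big)}{\ln W}.
\]
This is the main result. It rests on a memory lower bound for extracting one symbol from a linear code in a single pass.

\item We conclude that $\rho^*=(\log W)^{-1+o(1)}$ if $M=o(\log\log W/\log\log\log W)$. With a second, simpler upper bound, we obtain $\rho^*=(\log W)^{-1/2+o(1)}$ if $M/\log\log W\to\infty$ and $M=(\log W)^{o(1)}$.
\end{itemize}
The upper bounds make no claim about protocols that cut packets into pieces or code nonlinearly.

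Section~\ref{s:model} defines linear protocols and presents ours. Section~\ref{s:frame} analyzes a single frame of transmissions, and Section~\ref{s:asym} derives the asymptotic throughput. Section~\ref{s:ext} gives extensions and implications, Section~\ref{s:related} covers related work, and Section~\ref{s:conc} concludes.

\section{Reliable Data Transfer Protocols}\label{s:model}

Time is slotted and the source is saturated. The sender transmits one packet per slot, which is lost with probability $p\in(0,1)$, independently of everything else. In slot $t$ the sender knows which of the slots up to $t-W$ were lost. The receiver knows the slot number and all past losses. Only payload counts toward its buffer, and headers are not charged.

\subsection{Linear Protocols}
Fix a field $\F$. We identify a linear combination of source packets with its finitely supported coefficient vector. Source packet $i$ is the unit vector $x_i$, and $X_a=\operatorname{span}(x_1,\dots,x_a)$.

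In slot $t$ the sender transmits a vector $y_t$. After that slot, the receiver has delivered the first $a_t$ source packets and stores a subspace $R_t$ with $\dim R_t\le M$. Initially $a_0=0$ and $R_0=0$. We require that $a_t$ be nondecreasing and that
\begin{equation}\label{e:model}
X_{a_t}+R_t\subseteq X_{a_{t-1}}+R_{t-1}+\F y_t ,
\end{equation}
where the last term is omitted if slot $t$ is lost. Each party's choices may depend on the losses it knows and on shared randomness, but not on payload values. Note that \eqref{e:model} lets the receiver reread delivered packets.

The throughput is $\liminf_t\mathbb{E}[a_t]/t$. We write $\rho^*(M,W)$ for its supremum over all fields and all linear protocols.

\subsection{Product Code Based Protocol}
Our protocol, called \emph{PC-FEC}, uses only XOR and never rereads a delivered packet.

Take a binary linear $[n,k,D]$ code with $k\ge3$ and $D\ge2$. We say that it has \emph{width} $b$ if a receiver that sees the $n$ symbols in order, and stores at most $b$ XORs of them, can output any prescribed source symbol whenever fewer than $D$ symbols are erased. Every code has width $k$, since the receiver can store a basis of what it has seen. The single parity check code $[k+1,k,2]$ has width $1$. Its receiver keeps the XOR of the unwanted symbols and uses it if the wanted symbol is the only one erased.

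A \emph{frame of depth $0$} is one packet repeated $g$ times. A \emph{frame of depth $d$} carries $Q=k^d$ packets. They are split into $k$ groups, the code is applied across the groups position by position, and the $n$ coded groups are sent in turn as frames of depth $d-1$. The frame lasts $\ell=gn^d$ slots.

To \emph{extract} the packet at a given position of a given group, the receiver recursively extracts that position from each coded group. It passes each result, within the same slot, to the width-$b$ decoder, and treats a failure as an erasure.

Algorithm~\ref{a:pc} slides the frame along the stream at slightly less than one packet per frame. Its parameter $\epsilon$ is chosen in Section~\ref{s:asym}.

\begin{algorithm}
\caption{One cycle of PC-FEC. The first undelivered packet is numbered $1$.}\label{a:pc}
\textbf{Sender:}
\begin{enumerate}
\item For $j=1,\dots,\lceil W\ln W\rceil$, let $f_j=\lfloor(1-\epsilon)j\rfloor$ and send a frame carrying packets $f_j-Q+1,\dots,f_j$. Use zero packets for indices below $1$.
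\item Stay idle for $W$ slots, and so learn how many packets were delivered.
\end{enumerate}
\textbf{Receiver, in each frame:}
\begin{enumerate}
\item If the frame carries the next undelivered packet, try to extract it, and deliver it on success.
\item Empty the buffer when the frame ends.
\end{enumerate}
\end{algorithm}

\section{Single Frame Performance Analysis}\label{s:frame}

This section concerns a fixed sequence of transmissions with no feedback. We first bound the failure probability of extraction in PC-FEC. We then show that, for every linear code, few well-placed losses prevent the extraction of a typical packet.

\subsection{PC-FEC Analysis}
\begin{lemma}\label{l:product}
Extraction from a frame of depth $d$ stores at most $bd$ packets and fails with probability at most $(2^np^g)^{D^d}$.
\end{lemma}
\begin{proof}
One decoder is active at each of the depths $1,\dots,d$, and depth $0$ needs no storage. Let $\delta_s$ be the largest failure probability at depth $s$, so that $\delta_0=p^g$. A failure at depth $s$ requires failures in $D$ disjoint subframes, so $\delta_s\le2^n\delta_{s-1}^D$. As $D\ge2$, this gives $2^n\delta_s\le(2^n\delta_{s-1})^D$, and the bound follows by induction.
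\end{proof}

\subsection{Performance Metric for Arbitrary Linear Codes}
Let $J=\{t_0+1,\dots,t_1\}$ be an interval of slots whose vectors $y_t$ lie in a finite-dimensional space $E$. We describe a stored packet by the multiple of each slot that went into it, that is, by a finitely supported sequence $s\in\F^{(\mathbb{Z})}$. Let $e_t$ be the unit sequence of slot $t$, let $\F^J$ be the sequences supported in $J$, and put $y_J(s)=\sum_{t\in J}s_ty_t$. Fix a memory bound $\mu\ge1$.

\begin{define}[Run]
A run on $J$ is a sequence of subspaces $S_{t_0},\dots,S_{t_1}$ of $\F^{(\mathbb{Z})}$, each of dimension at most $\mu$, such that $S_{t_0}$ is supported on slots up to $t_0$ and $S_t\subseteq S_{t-1}+\F e_t$. Its load is $\max_t\dim(S_t\cap\F^J)$.
\end{define}

The load counts the part of the buffer that is built entirely from slots of $J$.

\begin{define}[Blocking]
A strategy decides whether to mark slot $t$ after seeing $S_{t_0},\dots,S_{t-1}$. A run obeys it if $S_t\subseteq S_{t-1}$ at every marked slot. For subspaces $K,T\subseteq E$, the strategy blocks the pair $(K,T)$ if every obeying run satisfies
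\[
y_J(S_{t_1})\cap(K+T)\subseteq K .
\]
We write $\cost(K,T)$ for the least worst-case number of marks, over obeying runs, of a blocking strategy.
\end{define}

Here $K$ is what the receiver knows, $T$ is what it wants, and marks are losses. A \emph{chain} is a sequence of pairs $(K_a,T_a)$ with $K_a+T_a\subseteq K_{a+1}$.

We use two simple facts. First, several strategies can be applied together by marking every slot that any of them marks. Second, a partial run that has obeyed so far can be completed to an obeying run of the same load by keeping $S_t$ constant. We call this \emph{freezing}. It shows that a bound on the marks for runs of load at most $m$ also bounds the marks through slot $t$, whenever the run obeys and has load at most $m$ before slot $t$.

\begin{theorem}\label{t:frame}
There is an absolute constant $C_0$ such that, for every interval of $\ell\ge16$ slots and every chain with $\dim T_a\le\mu$,
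\[
\sum_a\cost(K_a,T_a)\le\ell\cdot\min\Big\{\ell,\ \exp\big(C_0\sqrt{\mu\ln\ell\,\ln\ln\ell}\,\big)\Big\}.
\]
\end{theorem}

\subsection{Analysis of Arbitrary Linear Codes}
We prove Theorem~\ref{t:frame} by splitting $J$ into $\Lambda$ batches and recursing. While the receiver holds something built entirely within $J$ but begun in an earlier batch, its load in the current batch is lower by one. In that situation we accept the loss of a factor $\Lambda$, since the load can fall only $\mu$ times along the recursion. Otherwise a potential function pays for the marks, and the factor lost is only polynomial in $\mu$ and $\log\ell$.

The induction needs a cost that depends on the load. A \emph{profile} is a list $\gamma=(\gamma_0,\dots,\gamma_\mu)$ of positive numbers, with the convention $\gamma_{-1}=0$.

\begin{define}[Bounded Interval]
Given $\gamma$ and $P>0$, a pair is $P$-cheap on $J$ if a single strategy blocks it and, for every $m\le\mu$, makes at most $P\gamma_m$ marks on each obeying run of load at most $m$. Otherwise the pair is $P$-hard. The interval $J$ is $(\tau,\gamma)$-bounded if, for every $P>0$, each chain of $P$-hard pairs with $\dim T_a\le\tau$ has at most $|J|/P$ members.
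\end{define}

In the next three lemmas, $J$ is split into $\Lambda=2^I\ge2$ consecutive batches $J_1,\dots,J_\Lambda$ of equal length. We assume that each batch is $(\sigma,\gamma)$-bounded, where $\sigma=\tau+\mu$. Fix an integer $\lambda$ with $|J|<2^\lambda$, fix $P>0$, and put
\begin{gather*}
r=3\Lambda\lambda,\qquad P_0=\frac{4\sigma(I+1)}{\Lambda}\,P,\qquad h_i=2^i-1,\\
A=32\sigma^3(I+1)\lambda,\qquad \gamma'_m=A(\gamma_m+\Lambda\gamma_{m-1}).
\end{gather*}
Cheapness on a batch refers to $\gamma$, and cheapness on $J$ refers to $\gamma'$.

\medskip\noindent\textbf{Construction.}
Given a subspace $K$, let $E_0=K+\operatorname{span}(y_t:t\in J)$. We define subspaces $V_j(v)$ and $C_{j,i}(v)$ between $K$ and $E_0$, for \emph{classes} $i=0,\dots,I$ and integer \emph{levels} $v\le r$. Informally, $V_j(v)$ contains the vectors that the batches after $J_j$ can supply with robustness $v$.

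For $v\le0$, all these spaces equal $E_0$. Put $V_\Lambda(v)=K$ for $1\le v\le r$. Process the batches in the order $j=\Lambda,\dots,1$. Within a batch, process class $I$ first and then the others. Within a class, set $C_{j,i}(r+1)=K$ and do the following for $v=r,\dots,1$.
\begin{enumerate}
\item Set $C=V_j(v)+C_{j,i}(v+1)$.
\item Call a subspace $T'\subseteq E_0$ \emph{admissible} if $\dim T'\le\sigma$ and, when $i<I$, also $T'\subseteq C_{j,I}(v-\Lambda)$. While some admissible $T'$ makes $(C,T')$ a $2^iP_0$-hard pair on $J_j$, \emph{record} this pair with weight $2^i$ and replace $C$ by $C+T'$.
\item Let $C_{j,i}(v)$ be the final $C$.
\end{enumerate}
The loop ends because a pair with $T'\subseteq C$ is never hard. When all classes are done, put
\begin{equation}\label{e:V}
V_{j-1}(v)=\bigcap_{i=0}^{I}C_{j,i}(v-h_i).
\end{equation}
All these spaces shrink as $v$ grows, and $V_j(v)\subseteq V_{j-1}(v)$. For fixed $j$ and $i$, the recorded pairs form a chain.

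Let $N(v)$ be the total weight recorded at levels $v$ and above, and let
\[
H(v)=V_0(v)+\sum_{j=1}^{\Lambda} C_{j,I}(v).
\]
By admissibility, every pair $(C,T')$ recorded at a level $v$ or above satisfies
\begin{equation}\label{e:local}
K\subseteq C\subseteq C+T'\subseteq H(v-\Lambda).
\end{equation}
Fix one outcome of the construction for each $K$. We call $K$ \emph{expandable} if, for some $v\in\{1,\dots,r\}$,
\begin{equation}\label{e:expand}
N(v)>\frac{\Lambda}{4\sigma}\dim\big(H(v-\Lambda)/K\big).
\end{equation}
In that case some pair was recorded at a level $v$ or above, so $H(v-\Lambda)\ne K$.

\begin{lemma}\label{l:top}
If $K$ is not expandable, then $V_0(r)=K$.
\end{lemma}
\begin{proof}
Fix $v$ with $1\le v\le r-2\Lambda$. Let $U_{j,i}$ be the span of the spaces $T'$ recorded for batch $j$ and class $i$ at levels $v$ and above. Then
\[
\sum_{j,i}2^i\dim U_{j,i}\le\sigma N(v),\qquad C_{j,i}(f)\subseteq V_j(f)+U_{j,i}\quad(v\le f\le r).
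\]
Below, $\sum_f$ runs over the $\Lambda$ levels $v+\Lambda<f\le v+2\Lambda$.

Fix $j$. For integers $f\le r$, define $Y_I(f)=V_j(f)+U_{j,I}$ and, for $i<I$,
\[
Y_i(f)=\big(V_j(f)+U_{j,i}\big)\cap Y_{i+1}(f-2^i).
\]
Each $Y_i(f)$ contains $V_j(f)$ and shrinks as $f$ grows. Unrolling the definition gives $Y_0(f)=\bigcap_i(V_j(f-h_i)+U_{j,i})$. Since $h_i<\Lambda$, this contains $V_{j-1}(f)$ for every $f$ in our range.

For $i<I$, let $q(f)=\dim(U_{j,i}\cap Y_{i+1}(f))$. By the modular law,
\begin{align*}
Y_i(f)&\subseteq\big(Y_{i+1}(f)+U_{j,i}\big)\cap Y_{i+1}(f-2^i)\\
&=Y_{i+1}(f)+\big(U_{j,i}\cap Y_{i+1}(f-2^i)\big).
\end{align*}
Hence $\dim Y_i(f)-\dim Y_{i+1}(f)\le q(f-2^i)-q(f)$. The function $q$ is nonincreasing with values in $[0,\dim U_{j,i}]$, so the sum of the right side over $f$ is at most $2^i\dim U_{j,i}$. Also $\sum_f(\dim Y_I(f)-\dim V_j(f))\le2^I\dim U_{j,I}$. Adding these bounds,
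\[
\sum_f\big(\dim V_{j-1}(f)-\dim V_j(f)\big)\le\sum_i2^i\dim U_{j,i}.
\]

Summing over $j$ gives $\Lambda\dim(V_0(v+2\Lambda)/K)\le\sigma N(v)$. Moreover $H(v+2\Lambda)\subseteq V_0(v+2\Lambda)+\sum_jU_{j,I}$, and $\sum_j\dim U_{j,I}\le\sigma N(v)/\Lambda$. As \eqref{e:expand} fails,
\[
\dim\big(H(v+2\Lambda)/K\big)\le\frac{2\sigma N(v)}{\Lambda}\le\frac12\dim\big(H(v-\Lambda)/K\big).
\]
Apply this for $v=\Lambda,4\Lambda,\dots,r-2\Lambda$. Since $\dim(H(0)/K)\le|J|<2^\lambda$, we get $H(r)=K$.
\end{proof}

\begin{lemma}\label{l:strategy}
If $V_0(r)=K$, then $(K,T)$ is $P$-cheap on $J$ for every $T$ with $\dim T\le\tau$.
\end{lemma}
\begin{proof}
The image of $y_J$ lies in $E_0$. We may therefore replace $T$ by a complement of $K$ in $(K+T)\cap E_0$, and assume that $T\subseteq E_0$ and $T\cap K=0$.

For $\omega=(u,s)\in T\oplus\F^{(\mathbb{Z})}$, let $\phi(\omega)=u-y_J(s)$. This is what the receiver still needs in order to turn $s$ into $u$. Let $\pi$ be the map that keeps $u$ and sets the coordinates of $s$ in $J$ to zero.

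\emph{The strategy.} Consider the batch $J_j=\{t'+1,\dots,t''\}$, and let $\Omega=T\oplus S_{t'}$, so that $\dim\Omega\le\sigma$. The \emph{level} of $\omega\in\Omega$ is the largest $w\in\{0,\dots,r\}$ with $\phi(\omega)\in V_{j-1}(w)$. If $w<r$, the \emph{class} of $\omega$ is the least $i$ with $\phi(\omega)\notin C_{j,i}(w+1-h_i)$. It exists by \eqref{e:V} and satisfies $h_i\le w$. At most $\sigma$ distinct levels below $r$ occur, since each gives a strict inclusion in a nested family of subspaces of $\Omega$.

For each level $w<r$ that occurs and each $i$ with $h_i\le w$, consider the pair
\[
\big(C_{j,i}(w+1-h_i),\ \phi(\Omega)\cap V_{j-1}(w)\big).
\]
Its second member has dimension at most $\sigma$. By \eqref{e:V} it lies in $C_{j,I}(w+1-\Lambda)\subseteq C_{j,I}(w+1-h_i-\Lambda)$, so it is admissible. By the stopping rule of the construction, the pair is $2^iP_0$-cheap on $J_j$. Let $\Sigma_{w,i}$ be a strategy that shows this. At the start of the batch we apply all the $\Sigma_{w,i}$.

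Let $\theta$ set the coordinates in $J_j$ to zero. The spaces $\theta(S_t)$ are contained in $S_{t'}$ and shrink as $t$ grows. The \emph{flush time} is the first $t\in\{t',\dots,t''\}$, if any, with $\theta(S_t)\cap\F^J=0$. At that time put $\Omega^\flat=T\oplus\theta(S_t)$, and note that $\pi$ is injective on $\Omega^\flat$. Let $i_j$ be the largest class of an element of $\Omega^\flat$. Put $i_j=0$ if no element has a class or there is no flush. After the flush time we stop applying the strategies with $i>i_j$.

\emph{Effect of a batch.} Let $\omega'=(u,s)\in T\oplus S_{t''}$ and $\omega=(u,\theta s)$. Then $\omega\in\Omega$ and $\pi\omega=\pi\omega'$. If there was a flush, then $\omega\in\Omega^\flat$. Suppose that $\omega$ has level $w<r$ and class $i$. Then $\Sigma_{w,i}$ was applied throughout the batch, and we claim that
\begin{equation}\label{e:drop}
\phi(\omega')\notin V_j(w+1-h_i).
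\end{equation}
Otherwise $y_{J_j}(s)=\phi(\omega)-\phi(\omega')$ would be congruent to $\phi(\omega)$ modulo $C_{j,i}(w+1-h_i)$. Since $\phi(\omega)$ lies outside this space and inside $\phi(\Omega)\cap V_{j-1}(w)$, this contradicts the blocking property of $\Sigma_{w,i}$.

Let $S^{(j)}$ be the state after batch $j$, with $S^{(0)}=S_{t_0}$. Define
\[
\Pi_j(v)=\pi\big\{\omega\in T\oplus S^{(j)}:\phi(\omega)\in V_j(v)\big\},\qquad
\Phi_j=\sum_{v=1}^r\dim\Pi_j(v).
\]
If $\phi(\omega')\in V_j(v)$, then \eqref{e:drop} forces the level of $\omega$ to be at least $v$. Therefore
\begin{equation}\label{e:nest}
\Pi_j(v)\subseteq\Pi_{j-1}(v),\qquad 1\le v\le r .
\end{equation}

If $i_j>0$, take $\omega^*\in\Omega^\flat$ of class $i_j$, and let $w$ be its level. For each of the $h_{i_j}$ levels $v$ with $w-h_{i_j}<v\le w$, we have $\pi\omega^*\in\Pi_{j-1}(v)$. On the other hand, if $\pi\omega'=\pi\omega^*$, then $\omega=\omega^*$ by injectivity on $\Omega^\flat$, and \eqref{e:drop} gives $\phi(\omega')\notin V_j(v)$. So $\pi\omega^*\notin\Pi_j(v)$. In all cases,
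\begin{equation}\label{e:pot}
\Phi_{j-1}-\Phi_j\ge2^{i_j}-1 .
\end{equation}

\emph{The strategy blocks.} The map $y_J$ vanishes on $S_{t_0}$, and $T\cap V_0(r)=0$. So every element of $\Pi_0(r)$ has $u=0$, and by \eqref{e:nest} the same holds for $\Pi_\Lambda(r)$. Suppose that $s\in S_{t_1}$ and $y_J(s)\in u+K$ with $u\in T$. Then $\phi(u,s)\in K=V_\Lambda(r)$, so $u=0$, as required.

\emph{Number of marks.} Let the run have load at most $m$ on $J$. At any time before the flush, $S_t$ contains an element of $\F^J\setminus\F^{J_j}$, so $\dim(S_t\cap\F^{J_j})\le m-1$. By freezing, the marks made up to the flush time, or in the whole batch if there is no flush, number at most
\[
\sigma\sum_{i=0}^I2^iP_0\gamma_{m-1}\le2\sigma\Lambda P_0\gamma_{m-1}.
\]
If $m=0$, the flush time is $t'$ and there are no such marks. The strategies that continue after a flush face load at most $m$ on $J_j$, and together make at most $2\sigma2^{i_j}P_0\gamma_m$ marks.

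By \eqref{e:pot} and $\Phi_0\le\sigma r$, we have $\sum_j2^{i_j}\le\sigma r+\Lambda\le4\sigma\Lambda\lambda$. The total number of marks is thus at most
\[
2\sigma P_0\big(4\sigma\Lambda\lambda\gamma_m+\Lambda^2\gamma_{m-1}\big)\le P\gamma'_m .
\]
The strategy does not depend on $m$, so the pair is $P$-cheap.
\end{proof}

\begin{lemma}\label{l:compose}
The interval $J$ is $(\tau,\gamma')$-bounded.
\end{lemma}
\begin{proof}
Let $(K_a,T_a)$, $a=1,\dots,\nu$, be a chain of $P$-hard pairs with $\dim T_a\le\tau$. Start with $Z=0$ and process $a=1,\dots,\nu$ in order. While $K=K_a+Z$ is expandable, choose $v$ as in \eqref{e:expand}, collect the pairs recorded at levels $v$ and above, and add to $Z$ a basis of $H(v-\Lambda)$ modulo $K$. This ends because $E$ has finite dimension.

When it ends for index $a$, the pair $(K_a+Z,T_a)$ is $P$-cheap by Lemmas~\ref{l:top} and~\ref{l:strategy}. If $(K_a+T_a)\cap(K_a+Z)$ were equal to $K_a$, the same strategy would block $(K_a,T_a)$, which is hard. So $Z$ contains a vector of $(K_a+T_a)\setminus K_a$. Along a chain such vectors are linearly independent. Hence the final $Z$ has dimension at least $\nu$, and by \eqref{e:expand} the collected weight is at least $\Lambda\nu/(4\sigma)$.

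The spaces $K$ grow during this procedure, and each contains the space $H(v-\Lambda)$ of the previous expansion. By \eqref{e:local}, the pairs collected for a fixed batch $j$ and class $i$ therefore form a single chain. They are $2^iP_0$-hard on a bounded batch, so their total weight is at most $|J_j|/P_0$. Summing over $j$ and $i$,
\[
\frac{\Lambda\nu}{4\sigma}\le\frac{(I+1)|J|}{P_0},
\]
which says that $\nu\le|J|/P$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:frame}]
Marking every slot blocks any pair, so each cost is at most $\ell$. The cost is zero unless the span of the $y_t$ meets $(K_a+T_a)\setminus K_a$. By linear independence, this happens for at most $\ell$ values of $a$. This proves the bound $\ell^2$, and with it the theorem when $\mu>\ln\ell$. Assume now that $\mu\le\ln\ell$.

A single slot $t$ is $(\tau,\gamma)$-bounded for every $\tau$, with $\gamma_0=\dots=\gamma_\mu=1$. Indeed, a pair can be $P$-hard only if $P<1$ and $y_t\in(K+T)\setminus K$, and the latter holds for at most one pair of a chain.

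Put $c=\lceil\sqrt{\mu\ln\ell/\ln\ln\ell}\,\rceil$, $I=\lceil(\log_2\ell)/c\rceil$ and $\Lambda=2^I\le2\ell^{1/c}$. Pad the interval with zero vectors to length $\Lambda^c\le2^c\ell$. By freezing, this does not decrease any cost. Apply Lemma~\ref{l:compose} $c$ times, starting from single slots with target dimension $(c+1)\mu$. Throughout we may use $\lambda=cI+1$ and
\[
A=32\big((c+1)\mu\big)^3(I+1)\lambda=(\ln\ell)^{O(1)},
\]
since enlarging a profile preserves boundedness. By induction on $s$, the intervals of length $\Lambda^s$ are bounded with target dimension $(c+1-s)\mu$ and profile $\gamma_m=(2A)^s\Lambda^m$.

Let $G=(2A)^c\Lambda^\mu$. Every run has load at most $\mu$, so a pair of cost at least $i$ is $i/(2G)$-hard. The chain contains at most $2G\Lambda^c/i$ such pairs. Summing over $1\le i\le\ell$,
\[
\sum_a\cost(K_a,T_a)\le\ell\cdot2(1+\ln\ell)\,(4A)^c\,2^\mu\,\ell^{\mu/c}.
\]
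The logarithm of the factor that multiplies $\ell$ is $O(c\ln\ln\ell+\mu+\mu\ln\ell/c)$, which is $O(\sqrt{\mu\ln\ell\ln\ln\ell})$.
\end{proof}

\section{Asymptotic Performance Analysis}\label{s:asym}

From now on $p$ is fixed, $W\to\infty$, and the integer $M\ge1$ may depend on $W$. Constants may depend on $p$. We write $L=\log_{1/p}W$.

\subsection{PC-FEC Analysis}
The receiver drops out of the sender's window only after about $Q$ excess failures. The failure exponent of one frame is thus multiplied by about $Q$.

\begin{lemma}\label{l:track}
Suppose that $3\le Q\le W$ and that extraction fails with probability at most $\delta$, where $\delta\le e^{-2}$ and $\delta^{Q-2}\le1/(W\ln^2W)$. With $\epsilon=1/\ln(1/\delta)$, PC-FEC has throughput at least $(1-\epsilon-o(1))/\ell$.
\end{lemma}
\begin{proof}
Let $\xi_j$ indicate that the receiver tries and fails in frame $j$. Given the past, $\mathbb{E}[\delta^{-(\xi_j-\epsilon)}]\le2/e<1$. Apply the maximal inequality for nonnegative supermartingales from each starting frame, and take a union bound. With probability at least $1-\lceil W\ln W\rceil\delta^{Q-2}=1-o(1)$, every interval of frames in the cycle satisfies $\sum(\xi_j-\epsilon)<Q-2$. Assume this event.

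Let $\beta_j\ge0$ be $f_j$ minus the number of packets delivered by the end of frame $j$, so that $\beta_0=0$. We show by induction that $\beta_j\le Q-1$. Let $j_0\le j$ be the last index with $\beta_{j_0}=0$. In each frame $i\in(j_0,j]$ the next undelivered packet is carried, because $\beta_{i-1}\le Q-1$ and $\beta_i\ge1$. Hence
\[
\beta_j=f_j-f_{j_0}-\sum_{j_0<i\le j}(1-\xi_i)<1+\sum_{j_0<i\le j}(\xi_i-\epsilon)<Q-1 .
\]
The cycle thus delivers at least $(1-\epsilon)\lceil W\ln W\rceil-Q$ packets in $\ell\lceil W\ln W\rceil+W$ slots.
\end{proof}

\begin{theorem}\label{t:lower}
With a buffer of $M$ packets, PC-FEC attains the following throughputs.
\begin{itemize}
\item[(a)] For fixed $M$, at least $(2^M-o(1))/L$.
\item[(b)] If $6^M\le\ln W$, at least $\Omega((3/2)^M/\ln W)$.
\item[(c)] For each $\eta>0$, at least $(\ln W)^{-1/2-\eta}$ for large $W$, provided that $M\ge c_\eta\ln\ln W$ for a suitable constant $c_\eta$.
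\end{itemize}
\end{theorem}
\begin{proof}
For a code and a depth $d\ge1$, take
\[
g=\left\lceil\frac1{\ln(1/p)}\Big(n\ln2+1+\frac{\ln(W\ln^2W)}{(k^d-2)D^d}\Big)\right\rceil .
\]
Then the bound $\delta=(2^np^g)^{D^d}$ of Lemma~\ref{l:product} meets the conditions of Lemma~\ref{l:track}, and $\epsilon\le1/2$. In each case below, $3\le Q\le W$ for large $W$.

(a) Use the $[k+1,k,2]$ code with $k\ge3$ fixed and $d=M$. Then $\epsilon\to0$ and $g\sim L/((k^M-2)2^M)$. The throughput is at least
\[
(1-o(1))\,\frac{2^M}{L}\cdot\frac{k^M-2}{(k+1)^M},
\]
and $k$ can be arbitrarily large.

(b) Use the $[4,3,2]$ code with $d=M$. Then $g=O(6^{-M}\ln W)$ and $\ell=4^Mg$.

(c) By the Gilbert--Varshamov bound~\cite{ms}, for all large $n$ there is a binary linear code with $k\ge n/4$ and $D\ge n/5$. Fix one with $\ln n/\ln(kD)<1/2+\eta$, and let $d=\lceil\ln\ln W/\ln(kD)\rceil$. The buffer used is at most $kd=O_\eta(\ln\ln W)$. Also $g=O_\eta(1)$, so $\ell=O_\eta\big((\ln W)^{\ln n/\ln(kD)}\big)$.
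\end{proof}

\subsection{Analysis of Arbitrary Linear Protocols}
Divide time into \emph{epochs} of $W$ slots. Condition on the shared randomness and on all losses before a given epoch. The vectors $y_t$ of that epoch are then fixed, and only finitely many source packets are relevant. Divide the epoch into $F=\lfloor W/\ell\rfloor$ frames of $\ell$ slots and a remainder. Put $h=M+1$, and compute costs with $\mu=2M+1$.

\begin{lemma}\label{l:hold}
Suppose that at most $a$ packets have been delivered when a frame $J$ starts. Let $K=X_a$ and $T=\operatorname{span}(x_{a+1},\dots,x_{a+h})$. Given the past, with probability at least $p^{\cost(K,T)}$ fewer than $a+h$ packets have been delivered when the frame ends.
\end{lemma}
\begin{proof}
Let $\bar R_t$ be the image of $X_{a_t}+R_t$ modulo $K$. It has dimension at most $M$ at the start of the frame, and at most $2M$ while $a_t<a+h$. If $a_t$ reaches $a+h$, replace $\bar R_t$ by the image of $T$, which it contains, and keep it constant afterwards. By \eqref{e:model}, $\bar R_t\subseteq\bar R_{t-1}+\F y_t$ modulo $K$, without the last term if slot $t$ is lost.

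Represent a basis of the initial space by at most $M$ unit sequences of slots before $J$, and represent $y_t$ by $e_t$ for $t\in J$. Slot by slot, choose a subspace $S_t$ that maps isomorphically onto $\bar R_t$. Choose it inside $S_{t-1}$ if slot $t$ is lost, and inside $S_{t-1}+\F e_t$ otherwise. This defines a run.

If $a_t$ reaches $a+h$, the final subspace has dimension $M+1$ and uses at most $M$ coordinates outside $J$. It therefore contains a nonzero $s\in\F^J$, and $y_J(s)\in(K+T)\setminus K$. This cannot happen if every slot marked by an optimal blocking strategy is lost.

Each mark is determined by the past. As long as the marked slots are lost, at most $\cost(K,T)$ marks are made. By induction on the number of remaining slots, all marked slots are lost with probability at least $p^{\cost(K,T)}$.
\end{proof}

The next argument keeps the receiver behind a moving line. This device appears, for adversarial errors, in~\cite{ggs}.

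\begin{lemma}\label{l:line}
Let $\ell\le L$ and $M\le\ln W$. Suppose that on every interval of $\ell$ slots, every chain with $\dim T_a\le\mu$ has total cost at most $L/4$. Then $\rho^*(M,W)\le3(M+1)/\ell$ for all $W\ge W_0(p)$.
\end{lemma}
\begin{proof}
Number the packets from the first one undelivered at the start of the epoch, and divide them into blocks $1,2,\dots$ of $h$ packets. Let $c_{j,b}$ be the cost, in frame $j$, of the pair whose target is block $b$ and whose known space is spanned by all earlier source packets. These pairs form a chain, so $\sum_bc_{j,b}\le L/4$.

Say that the receiver is \emph{behind line $i$} after frame $j$ if it has delivered at most $(i+j)h$ packets in the epoch. Give line $i$ the cost $\sum_{j=1}^Fc_{j,i+j}$. The lines $1,\dots,F$ have total cost at most $FL/4$, so at least $F/2$ of them cost at most $L/2$. From these, select lines $i_1<i_2<\cdots$ that are at least $\ell$ apart. There are at least $F/(2\ell)$ selected lines.

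By Lemma~\ref{l:hold}, a receiver that is behind a selected line stays behind it after all remaining frames with conditional probability at least $p^{L/2}=W^{-1/2}$. By \eqref{e:model}, it delivers at most $\ell+M\le\ell h$ packets in a frame. So at the end of the frame in which it first crosses line $i_k$, it is still behind line $i_{k+1}$. Conditioning at these successive times, it crosses all the selected lines with probability at most $\exp(-W^{-1/2}F/(2\ell))$.

If it stays behind one of them, it delivers at most $2Fh+\ell+M$ packets in the epoch. In any case it delivers at most $W+M$. The expected number is therefore at most $3hW/\ell$ for large $W$. This holds in every epoch.
\end{proof}

\begin{theorem}\label{t:upper}
There is a constant $C=C(p)$ such that, for all large $W$ and all $M\ge1$,
\[
\rho^*(M,W)\le\min\left\{\frac{\exp\big(C\sqrt{M\,\ln\ln W\,\ln\ln\ln W}\,\big)}{\ln W},\ \frac{CM}{\sqrt{\ln W}}\right\}.
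\]
\end{theorem}
\begin{proof}
Throughput never exceeds $1$, so for the first bound we may assume that $M\le\ln\ln W$. Let $G=\exp(C_0\sqrt{\mu\ln L\ln\ln L})$ and $\ell=\lfloor L/(4G)\rfloor$. If $\ell\ge16$, Theorem~\ref{t:frame} and Lemma~\ref{l:line} give $\rho^*\le24(M+1)G/L$. Otherwise $\rho^*\le1\le64G/L$. In both cases the factors other than $G/\ln W$ are absorbed by enlarging the constant in the exponent.

For the second bound we may assume that $M\le\ln W$. Take $\ell=\lfloor\sqrt L/2\rfloor$ and use the bound $\ell^2$ of Theorem~\ref{t:frame} in Lemma~\ref{l:line}.
\end{proof}

\subsection{Scaling Regimes}
\begin{theorem}\label{t:regimes}
The best throughput of a linear protocol satisfies the following.
\begin{itemize}
\item[I.] If $M=o(\ln\ln W/\ln\ln\ln W)$, then $\rho^*=(\ln W)^{-1+o(1)}$.
\item[II.] If $M/\ln\ln W\to\infty$ and $M=(\ln W)^{o(1)}$, then $\rho^*=(\ln W)^{-1/2+o(1)}$.
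\end{itemize}
\end{theorem}
\begin{proof}
The upper bounds are the two parts of Theorem~\ref{t:upper}. The lower bounds are Theorem~\ref{t:lower}(a), using one packet of the buffer, and Theorem~\ref{t:lower}(c).
\end{proof}

\section{Extensions and Implications}\label{s:ext}

\begin{table}
\caption{Asymptotic throughput with a buffer of $M\ge1$ packets, where $L=\log_{1/p}W$.}\label{t:summary}
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Protocol & Fixed $M$ & Regime I & Regime II\\
\hline\hline
ARQ & $\le(1+o(1))/L$ & $O(1/L)$ & $O(1/L)$\\
\hline
Block FEC, $B\le M+1$ & $\le(M+1+o(1))/L$ & $\le L^{-1+o(1)}$ & $\le L^{-1+o(1)}$\\
\hline
PC-FEC & $\ge(2^M-o(1))/L$ & $L^{-1+o(1)}$ & $L^{-1/2+o(1)}$\\
\hline
Best linear protocol & $L^{-1+o(1)}$ & $L^{-1+o(1)}$ & $L^{-1/2+o(1)}$\\
\hline
\end{tabular}
\end{table}

\subsection{Block-by-Block Protocols}
Suppose that the stream is cut into blocks of $B$ packets and that each transmission involves one block. ARQ, with any pattern of duplicates, has $B=1$. The SR-FEC receiver stores $B-1$ coded packets before it decodes, so it needs $B\le M+1$. The following coupon collector estimate gives the baseline for our results.

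\begin{lemma}\label{l:block}
If $B,M\le1+\ln W$, such a protocol has throughput at most $(1+o(1))B/L$.
\end{lemma}
\begin{proof}
Fix $\eta>0$ and an epoch. Consider the first $\lceil(1+2\eta)W/L\rceil$ blocks that are wholly undelivered at its start. At least $\eta W/L$ of them are sent in at most $L/(1+\eta)$ slots. Each of these has all its transmissions lost with probability at least $W^{-1/(1+\eta)}$, independently of the others. By the Chernoff bound, with probability $1-o(1/W)$ more than $M$ of the blocks are lost in this way.

Project onto the coordinates of the lost blocks. Everything received in the epoch or delivered before it projects to zero. By \eqref{e:model}, the projection of $X_{a_t}+R_t$ has dimension at most $M$, so some lost block stays undelivered. The epoch then delivers at most $B((1+2\eta)W/L+2)$ packets.
\end{proof}

\subsection{Adversarial Losses}
Theorem~\ref{t:frame} also applies without any transport protocol. Consider a linear code of length $\ell\ge16$ on $Q$ packets. Suppose that each packet can be extracted by a deterministic one-pass linear receiver that stores $M\ge1$ packets, whenever fewer than $\Delta$ slots are erased. Take $\mu=M$, and let the receiver keep only its output once it succeeds. Each pair of the chain $(X_{i-1},\F x_i)$ then costs at least $\Delta$, so
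\[
Q\Delta\le\ell\exp\big(C_0\sqrt{M\ln\ell\,\ln\ln\ell}\,\big).
\]
For fixed $\eta>0$, reaching $Q\Delta\ge\ell^{1+\eta}$ thus requires $M=\Omega(\log\ell/\log\log\ell)$.

This is tight up to the factor $\log\log\ell$. With $g=1$, a frame of depth $d$ tolerates any $D^d-1$ erasures, by induction on $d$. The codes in the proof of Theorem~\ref{t:lower}(c) then give $Q\Delta\ge\ell^{2-\eta}$ with $M=O_\eta(\log\ell)$.

\subsection{Implications for Protocol Design}
Table~\ref{t:summary} collects the results. Once $M\ge2$, restricting the coding block to what the buffer can hold is asymptotically suboptimal. By Theorems~\ref{t:lower}(b) and~\ref{t:upper}, the buffer needed to beat ARQ by a small fixed power of $\log W$ is $O(\log\log W)$ and $\Omega(\log\log W/\log\log\log W)$.

In both regimes, XOR coding with one position report per cycle attains the optimal exponent. Larger fields, per-packet acknowledgments and access to delivered data do not improve it. These are scaling statements, and we have not optimized constants for practical window sizes.

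\section{Related Work}\label{s:related}

We are not aware of an earlier bound that determines the throughput exponent of linear protocols in either regime. The closest lines of work are the following.

\noindent\textbf{ARQ with Limited Buffers:} Sending several copies of a packet is a classical response to a small buffer and a long round trip~\cite{weldon,bm}. These schemes are uncoded, so Lemma~\ref{l:block} applies with $B=1$. Our loss model, and the question of limited buffers, come from~\cite{gt}.

\noindent\textbf{Coding for In-Order Delivery:} The trade-off between throughput and in-order delay is studied in~\cite{jkw,clm,klcm}, without a hard limit on receiver memory. FlEC~\cite{flec} uses FEC to speed up buffer-limited transfers in QUIC. Haeupler and M\'edard~\cite{hm} study network coding with very small memory at intermediate nodes, whereas our constraint is at the decoder.

\noindent\textbf{Stream Decodable Codes:} Gupta, Guruswami and Singhal~\cite{ggs}, following Gupta and Zhang~\cite{gz}, study one-pass decoding under a constant fraction of adversarial errors. They prove that writing out an $n$-bit message in order, in space $s\ge\log n$ and with error probability at most $1/(2n^2)$, requires length $\Omega(n^2/s)$. Two of our ingredients appear in their work. One is the moving line of Lemma~\ref{l:line}. The other is recursive low-space decoding of product codes, which themselves go back to Elias~\cite{elias}.

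Their adversary wipes out whole segments of the transmission. In our setting that corresponds to the bound $\ell^2$ in Theorem~\ref{t:frame}, and hence to the exponent $-1/2$. The exponent $-1$ requires erasing individual slots in response to the receiver's state, which is done in Lemmas~\ref{l:top}--\ref{l:compose}. Their lower bound covers nonlinear codes, and ours does not.

\section{Conclusion}\label{s:conc}

We studied in-order transfer with packet-level linear coding, independent losses, a round trip of $W$ slots and a buffer of $M$ packets. For fixed $M$, each additional packet of buffer doubles the asymptotic throughput guarantee of PC-FEC. Nevertheless, the best throughput stays at $(\log W)^{-1+o(1)}$ while $M=o(\log\log W/\log\log\log W)$. It is $(\log W)^{-1/2+o(1)}$ when $M$ grows faster than $\log\log W$ and slower than every power of $\log W$. Two questions remain open: whether the factor $\log\log\log W$ can be removed, and whether $\rho^*=O(1/\log W)$ for every fixed $M$.

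\end{document}
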